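\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large\bf The Uniformed Patroller Game with Unlimited Memory:\\[3pt] Two Locations, the Line and Long Corridors}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
In the Uniformed Patroller Game of \citet{ACK}, the Attacker watches the Patroller's visits to his chosen location before starting an attack that lasts $m$ periods. Their Patroller is Markovian and her uniform lowers the interception probability, whereas in the perimeter model of \citet{Lin} a uniform costs nothing. We allow a single Patroller arbitrary history-dependent strategies and show that, when she has far to travel, memory does not remove the cost. For two locations at distance $\ell\ge2$, the value is exactly $\ell-\sqrt{\ell^2-1}$ if $m=2$, and exactly $(m-1)/(2\ell)$ if $m\ge3$ and $m-1$ divides $2\ell$. For the line with $n$ nodes, all open to attack, and $m=o(n)$, we determine the value within an asymptotic factor of $1.8$. There the uniform asymptotically divides the interception probability by at least two, and by at least four if $m=2$. Finally, on large subdivisions of any fixed connected graph, including the circle, the uniform costs a fixed fraction of the interception probability when $m=o(n)$.
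\end{abstract}

\section{Introduction}

In the patrolling games of \citet{AMP}, an Attacker needs $m$ consecutive periods at a node of a network, and a Patroller wins if her walk reaches that node during one of them. \citet{ACK} put the Patroller in a uniform: the Attacker can wait at his location, note when she is there, and time his attack accordingly. For a Markovian Patroller on a large star, they find that this divides the interception probability by four when $m=2$. On the other hand \citet{Lin}, whose defender dispatches a stream of patrollers around a perimeter, finds that visibility does no harm. The first paper points to its Markovian assumption in explaining the difference. This leaves a basic question. Is the cost of a uniform real, or does it disappear when the Patroller can remember where she has been? Here we remove all restrictions on her memory, and we let the Attacker use everything he has seen at his location.

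To illustrate what memory can do, take $m=3$ and a path with nodes $0,1,2,3$, of which only the ends can be attacked. Whenever the Patroller is at an end, she chooses her next trip from Table \ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc|cccc}
\hline\hline
trip & $010$ & $01110$ & $0123$ & $323$ & $32223$ & $3210$ & $322210$\\ \hline
probability & $1/3$ & $2/9$ & $4/9$ & $1/3$ & $2/9$ & $1/3$ & $1/9$\\
\hline\hline
\end{tabular}
\caption{An optimal patrol for two locations at distance $3$, with $m=3$.}
\label{tab}
\end{table}

Some trips are feints, and one crossing contains a pause. The effect is that an observer at either end sees her in every second period with probability $1/3$, independently of his earlier observations. He therefore gains nothing by waiting. It turns out that no patrol does better.

We obtain three results. First, we solve the game for two locations at any distance $\ell\ge2$ when $m-1$ divides $2\ell$, and asymptotically whenever $m=o(\ell)$ (Theorem \ref{two}). The upper bound has a simple explanation. To protect one location the Patroller must, with some probability, keep returning too soon to have reached the other. A long run of early returns is rare, but it has to be at least as rare as a long absence from the other location is allowed to be. Comparing the two exponential rates gives a bound that holds on every network. A polynomial factorization then produces a pause that attains it.

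Second, we consider the line with $n$ nodes, all open to attack. \citet{AK} trace the whole subject to this case, a uniformed officer on a subway train. They describe it as open and treat Markovian patrols on four and five nodes numerically. For $m=o(n)$ we show that the unrestricted value lies asymptotically between $0.278\,(m-1)/n$ and $0.5\,(m-1)/n$ (Theorem \ref{line}). Without a uniform it is asymptotic to $m/n$. So for $m=2$ the Patroller loses at least a factor of four in the limit, whatever strategy she adopts.

Third, we show that a loss occurs even on networks without ends. Suppose that all nodes are open to attack and that a fixed proportion of them form a corridor. Then, for attacks that are short compared with $n$, the value falls short of $(m-1)/n$ by a fixed fraction (Theorem \ref{corridor}). In particular, Lin's conclusion fails for a single Patroller walking on a circle. The reason is different from the one above. A patrol without loss would have to move at full speed and visit almost every point of the corridor in a Poisson stream of the same rate, and no continuous motion can do this.

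The game without a uniform was solved on the line by \citet{Pap}, and continuous networks are studied by \citet{Garrec} and \citet{ABLP}. An Attacker who sees the Patroller everywhere is considered by \citet{Basilico} and \citet{Duan}, and against history-dependent patrols by \citet{Brazdil}. For local observation, \citet{AK} optimize a patrol with one step of memory on the star with three ends, and \citet{Yang} compare several degrees of visibility. \citet{John} add hidden states to Markovian patrols to improve criteria such as return-time entropy. We know of no earlier proof of the losses above against all patrols. The idea of visiting a location on a grid of times, independently at each, is due to \citet{Lin}. Our two-location problem is akin to the avoidance couplings of \citet{Angel}, and the use of long empty intervals as a test recalls the domination criterion of \citet{LS}.

Section \ref{analysis} defines the game. Section \ref{s-bound} derives the bound from two locations and Section \ref{s-two} attains it. The line is treated in Section \ref{s-line} and corridors in Section \ref{s-corr}. Section \ref{s-cost} makes the comparison with the game without a uniform, and Section \ref{concl} lists what remains open.

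\section{Analysis}\label{analysis}

The network is a connected graph with $n$ nodes. The nodes that can be attacked are called \emph{locations}; unless we say otherwise, every node is one. A \emph{patrol} is any probability distribution on infinite walks $X_0,X_1,\dots$, where at each step the Patroller stays put or moves to a neighbor. An attack begun in period $t$ occupies periods $t,\dots,t+m-1$, where $m\ge2$. The Attacker begins only when the Patroller is absent, so she has
\[
w=m-1
\]
periods in which to arrive. His \emph{record} at $v$ in period $t$ lists her presence ($1$) or absence ($0$) at $v$ in periods $0,\dots,t$. A patrol \emph{guards $v$ at level $p$} if
\begin{equation}\label{guard}
\Pr\bigl(v\in\{X_{t+1},\dots,X_{t+w}\}\mid \text{the record at $v$ in period $t$}\bigr)\ge p
\end{equation}
for every $t$ and every record of positive probability that ends in $0$. The \emph{value} $V$ is the supremum of the levels at which one patrol can guard all locations.

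Thus the Attacker knows the patrol, and the payoff is the probability of interception given that he attacks. For a Markovian patrol that he has already seen, the left side of \eqref{guard} depends only on the number $d$ of periods since the last visit, and it is the payoff of \citet{ACK}. Their Attacker waits for a first sighting. Our first lemma shows that this convention makes no difference.

\begin{lemma}\label{stat}
Suppose that a patrol visits each location $v$ with probability one, and satisfies \eqref{guard} at level $p_v$ for records that contain a $1$. Then some stationary patrol guards each $v$ at level $p_v$.
\end{lemma}

\begin{proof}
After multiplication by the probability of the record, \eqref{guard} is a linear inequality between probabilities of cylinder sets. Delete the first $s$ periods of the patrol. Summing over the deleted parts of the record shows that each such inequality holds for the shifted patrol, up to an error no larger than the probability that $v$ is unvisited before period $s$. This error tends to zero. By compactness, the averages of the first $N$ shifts have a weak limit point. It is stationary and satisfies all the inequalities.
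\end{proof}

A \emph{gap} at $v$ is the interval between two successive times at which the Patroller is at $v$. We write $\bar p=1-p$.

\subsection{A bound from any two locations}\label{s-bound}

Let $A$ and $B$ be locations at distance $\ell\ge2$. We measure gaps in units of $w$ periods. Leaving a node and returning takes at least two periods, so we put $k_0=2$ if $m=2$ and $k_0=1$ if $m\ge3$. For an integer $K>k_0$ and $0<p<1$, define
\begin{equation}\label{g}
g_p(z)=1-\sum_{k=k_0}^{K-1}p\,\bar p^{\,k-k_0}z^k .
\end{equation}
This polynomial decreases strictly for $z>0$ and is positive at $z=1$. So it has exactly one positive root, which exceeds $1$.

\begin{lemma}\label{upper}
Let $Kw\le2\ell$ and $0<p,q<1$. If a patrol guards $A$ at level $p$ and $B$ at level $q$, then $g_p(1/\bar q)\ge0$.
\end{lemma}

\begin{proof}
Let $\zeta>1$ be the positive root of $g_p$. Condition on any record at $A$ that ends in $1$. Let $T$ be the length of the next gap, and let $k=\lfloor T/w\rfloor$. Call the gap \emph{short} if $k<K$. A short gap has $T<2\ell$, so it contains no visit to $B$. We claim that
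\begin{equation}\label{tilt}
\E\bigl[\zeta^{k};\,k<K\bigr]\ge1 .
\end{equation}

For $j\ge k_0$, the event $k\ge j$ says that the Patroller has been absent for $jw-1\ge1$ periods. By \eqref{guard}, the probability $p_j=\Pr(k=j\mid k\ge j)$ is at least $p$ whenever it is defined. For $k_0\le j\le K$ put
\[
W_j=\sum_{i=0}^{K-1-j}p\,(\bar p\,\zeta)^i .
\]
Then $W_K=0$, and for $j<K$ we have $W_j=p+\bar p\,\zeta W_{j+1}$ and $\zeta W_{j+1}\le\zeta^{k_0}W_{k_0}=1$. Backward induction on $j$ gives
\[
\E\bigl[\zeta^{k-j};\,k<K\mid k\ge j\bigr]\ge p_j+(1-p_j)\,\zeta W_{j+1}\ge W_j .
\]
So the left side of \eqref{tilt} is at least $\Pr(k<k_0)+\Pr(k\ge k_0)\,\zeta^{k_0}W_{k_0}=1$, as claimed.

Now fix a period $t_0$ with $\pi=\Pr(X_{t_0}=A)>0$. Let $F_N$ be the event that $X_{t_0}=A$ and the next $N$ gaps at $A$ are short, and let $S_N\ge N$ be their total length. Applying \eqref{tilt} $N$ times gives $\E[\zeta^{S_N/w};F_N]\ge\pi$. On $F_N\cap\{S_N=t\}$ the Patroller is absent from $B$ throughout periods $t_0,\dots,t_0+t$. Since $B$ is guarded at level $q$, such an absence has probability at most $\bar q^{\lfloor t/w\rfloor}$. Hence
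\[
\pi\le\sum_{t\ge N}\zeta^{t/w}\,\bar q^{\lfloor t/w\rfloor}\qquad\text{for every }N .
\]
The series must diverge, so $\zeta\ge1/\bar q$. This is the assertion.
\end{proof}

When $m\ge3$ the condition is symmetric in $p$ and $q$. Put $\psi(x)=x(1-x)^{K-1}$. Summing the geometric series in \eqref{g} gives
\begin{equation}\label{ident}
(1-\bar pz)\,g_p(z)=1-z+\psi(p)z^K,\qquad
\bar q^{\,K-1}g_p(1/\bar q)=\frac{\psi(p)-\psi(q)}{p-q},
\end{equation}
where the quotient means $\psi'(p)$ if $p=q$.

\subsection{Solution for two locations}\label{s-two}

Lemma \ref{upper} uses only the probabilities of very long absences. We now show that, on the boundary of its condition, all gaps at both locations can be made exactly geometric.

\begin{lemma}\label{lower}
Let $Kw\ge2\ell$, $0<p,q<1$ and $g_p(1/\bar q)=0$. If $m=2$, assume also that $p=q$. Then some patrol guards $A$ at level $p$ and $B$ at level $q$.
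\end{lemma}

\begin{proof}
We have $(1-\bar pz)g_p(z)=(1-\bar qz)g_q(z)$. This is trivial if $p=q$. Otherwise the second identity in \eqref{ident} gives $\psi(p)=\psi(q)$, and we apply the first. We can therefore define the polynomial
\begin{equation}\label{h}
h(z)=\frac{g_p(z)}{1-\bar qz}=\frac{g_q(z)}{1-\bar pz}.
\end{equation}
Its coefficient of $z^j$ is
\[
\bar q^{\,j}\Bigl(1-\sum_{k=k_0}^{\min(j,K-1)}p\,\bar p^{\,k-k_0}\bar q^{\,-k}\Bigr),
\]
which is nonnegative because the complete sum equals $1$. So $h(z)/h(1)$ is the probability generating function of a random integer $D\ge0$, the \emph{pause}.

The Patroller uses a shortest path from $A$ to $B$, and all her random choices are independent. Each time she is at $A$, she draws $k\ge k_0$ with probability $p\,\bar p^{\,k-k_0}$. If $k<K$ she makes a feint: she steps to the next node, waits, and is back at $A$ after exactly $kw\ge2$ periods. If $k\ge K$ she walks to $B$ in $\ell$ periods. At $B$ she does the same with $q$ in place of $p$, except that her journey to $A$ takes $(K+D)w-\ell\ge\ell$ periods, with a fresh copy of $D$. She spends the spare time at an inner node of the path.

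In units of $w$, the total length of the feints in one stay at $B$ has generating function
\[
g_q(1)\sum_{i\ge0}\bigl(1-g_q(z)\bigr)^i=\frac{g_q(1)}{g_q(z)} .
\]
A gap at $A$ that is not a feint consists of such a stay and the two journeys. By \eqref{h}, its generating function is
\[
z^K\,\frac{h(z)}{h(1)}\,\frac{g_q(1)}{g_q(z)}=\frac{p\,z^K}{1-\bar pz}.
\]
This is the law of the draw $k$ conditioned on $k\ge K$. The patrol starts afresh at every visit to $A$. So the gaps at $A$ are independent, and equal $kw$ with probability $p\,\bar p^{\,k-k_0}$ for \emph{every} $k\ge k_0$.

A gap at $B$ that is not a feint also contains exactly one journey in each direction. The other expression for $h$ in \eqref{h} therefore gives the same conclusion at $B$, with $q$ in place of $p$.

Whenever the Patroller is absent from $A$ after a first visit, exactly one of the next $w$ periods is a multiple of $w$ periods after her last visit. She arrives in that period with conditional probability $p$. The same holds at $B$ with $q$, and Lemma \ref{stat} completes the proof.
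\end{proof}

If $m\ge2\ell$, walking back and forth intercepts every attack on $A$ or $B$. For shorter attacks the two lemmas give the following result.

\begin{theorem}\label{two}
Suppose that there are just two locations, at distance $\ell\ge2$, and that $2\le m\le2\ell$.
\begin{enumerate}
\item[(a)] If $m=2$, then $V=\ell-\sqrt{\ell^2-1}$.
\item[(b)] If $m\ge3$ and $K=2\ell/(m-1)$ is an integer, then $V=(m-1)/(2\ell)$. More generally, the locations can be guarded at levels $p,q$ with $0<q<p<1$ if and only if
\[
q(1-q)^{K-1}\le p(1-p)^{K-1}.
\]
\item[(c)] If $m\ge3$, then $1/\lceil 2\ell/(m-1)\rceil\le V\le1/\lfloor2\ell/(m-1)\rfloor$.
\end{enumerate}
The upper bounds hold on every network that has two locations at distance $\ell$, whatever other locations it has.
\end{theorem}

\begin{proof}
For (a) take $K=2\ell$. Then $g_p(1/\bar p)=1-(2\ell-2)p/\bar p^{\,2}$. This decreases in $p\in(0,1)$ and vanishes when $p^2-2\ell p+1=0$. Apply Lemmas \ref{upper} and \ref{lower} with $p=q$.

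If $m\ge3$, then $g_p(1/\bar p)=1-(K-1)p/\bar p$, which decreases in $p$ and vanishes at $p=1/K$. Lemma \ref{lower} with $K=\lceil2\ell/w\rceil$ gives the lower bound in (c). Lemma \ref{upper} with $K=\lfloor2\ell/w\rfloor$ gives the upper bound, which is trivial if this integer is $1$. The value in (b) follows.

The inequality in (b) is necessary by Lemma \ref{upper} and \eqref{ident}. If it holds, increase $q$ until $g_p(1/\bar q)=0$ and apply Lemma \ref{lower}. Finally, Lemma \ref{upper} makes no assumption about the rest of the network.
\end{proof}

Table \ref{tab} is the case $\ell=K=3$, where $h(z)=1+z/3$. The case $\ell=m=2$ is the star with two ends. There memory raises the value from $3-2\sqrt2\approx0.172$ \citep[Proposition 1]{ACK} to $2-\sqrt3\approx0.268$.

\subsection{The line network}\label{s-line}

Now let all $n$ nodes of a line be locations. Feints beside the ends do not protect the inner nodes, so we need another patrol. We obtain it from a zig-zag process, that is, a motion at unit speed that reverses at position-dependent rates \citep[see][]{BR}. Fix $c>0$ and put
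\[
a(x)=\frac{c}{1+e^{-2cx}},\qquad b(x)=c-a(x)=a(-x),
\]
so that $a'=2ab$. Let $Z_t$ move on the real line, turning at rate $2a(Z_t)$ when going right and at rate $2b(Z_t)$ when going left. These rates make its return times memoryless at all points simultaneously.

\begin{lemma}\label{zig}
For every $x$, the duration of an excursion of $Z$ above $x$ is exponential with rate $a(x)$, and that of an excursion below $x$ is exponential with rate $b(x)$.
\end{lemma}

\begin{proof}
For $s>0$ put $H_+(y)=e^{-sy}$ and $H_-(y)=e^{-sy}\bigl(1+s/a(y)\bigr)$. Using $a'=2ab$, we find
\[
H_+'+2a\,(H_--H_+)=sH_+,\qquad -H_-'+2b\,(H_+-H_-)=sH_- .
\]
Hence $e^{-st}H_\pm(Z_t)$ is a martingale, where the sign is the current direction. Start at $x$ going right, and stop at the time $T$ of the first return. Both functions are bounded on $[x,\infty)$, so optional stopping gives
\[
\E\,e^{-sT}=\frac{H_+(x)}{H_-(x)}=\frac{a(x)}{a(x)+s}.
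\]
The second assertion follows by reflection.
\end{proof}

\begin{theorem}\label{line}
On the line with $n\ge3$ nodes, all of them locations,
\[
V\ge1-\Bigl(1-\frac{0.278}{n-1}\Bigr)^{m-1}.
\]
If $n\to\infty$ and $m/n\to0$, then
\[
\bigl(0.278-o(1)\bigr)\frac{m-1}{n}\le V\le\Bigl(\frac12+o(1)\Bigr)\frac{m-1}{n}.
\]
\end{theorem}

\begin{proof}
Put $\ell=n-1$. The upper bound is Theorem \ref{two} applied to the two ends.

For the lower bound, place the nodes at $-\ell/2,-\ell/2+1,\dots,\ell/2$. At integer times let $X_t$ be the node nearest to $Z_t$, breaking ties to the left. Since $Z$ has unit speed, $X$ is a walk. By Lemma \ref{zig} and the strong Markov property, once $Z$ has reached $x$ the indicator of $Z_t>x$ is a two-state Markov chain with rates $a(x)$ and $b(x)$. In particular $X$ reaches both ends, and hence every node, with probability one.

Suppose that $X$ has visited $v$ and that now $X_t>v$. Put $x=v+1/2$, so that $Z_t>x$. Tell the Attacker all the times up to $t$ at which $Z$ was at or below $x$, and its positions at those times. This determines his record. Given this information, the remaining duration of the current excursion is still exponential with rate $a(x)$. As $a(x)+b(x)=c$, the two-state chain gives $Z_{t+1}\le x$ with conditional probability $(1-e^{-c})\,a(x)/c$, and in that event $X_{t+1}=v$. The case $X_t<v$ is symmetric. Since $|x|\le(\ell-1)/2$, after any record that contains a $1$ and ends in $0$ the Patroller arrives in the next period with probability at least
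\[
\eta=\frac{1-e^{-c}}{1+e^{c(\ell-1)}}=\frac{e^c-1}{e^c+e^{c\ell}}\ge\frac{c}{1+e^{c\ell}} .
\]
The last inequality is equivalent to $e^{c\ell}(e^c-1-c)\ge e^c(e^{-c}-1+c)$, which holds factor by factor. Taking $c=1.28/\ell$ gives $\eta>0.278/\ell$. She therefore arrives within $w$ periods with probability at least $1-(1-0.278/\ell)^w$, and Lemma \ref{stat} applies.
\end{proof}

\subsection{Networks with a long corridor}\label{s-corr}

On a circle the diameter is about $n/2$, so Theorem \ref{two} gives only $V\le(1+o(1))w/n$. We now give a second obstruction, which is local. We use two standard facts. The \emph{area formula} says that a Lipschitz function $Y$ on an interval $I$ satisfies
\[
\int_I\phi(Y_s)\,|Y'_s|\,ds=\int\phi(x)\,N_x(I)\,dx
\]
for bounded measurable $\phi$, where $N_x(I)$ is the number of $s\in I$ with $Y_s=x$. \emph{R\'enyi's theorem} says that a locally finite random set of times is a Poisson process of rate one if it misses every finite union $U$ of bounded intervals with probability $e^{-|U|}$ \citep[Section 3.4]{Kingman}.

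\begin{proposition}\label{nopoisson}
Let $J=(0,\varepsilon)$, regarded as the circle $\mathbb R/\varepsilon\mathbb Z$ with one point removed. No stationary $1$-Lipschitz process $Y$ on this circle has both of the following properties.
\begin{enumerate}
\item[(i)] Almost surely, $|Y'_s|=1$ for almost every $s$ with $Y_s\in J$.
\item[(ii)] For almost every $x\in J$, the set $\{s:Y_s=x\}$ is a Poisson process of rate one.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $Y$ has both. Call $\tau$ a \emph{turn} if $Y_\tau\in J$ and $Y$ has a local maximum or minimum at $\tau$. We will show that (ii) forces turns to lie close together so often that they cannot produce all the brief gaps that (ii) requires. Angle brackets denote the expected value of a sum per unit time.

\smallskip
\emph{Step 1: turns have finite rate.} Let $M(s,h)=\int_J\bigl(N_x([s,s+h])-1\bigr)^+dx$. By (ii),
\[
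\E\,M(s,h)=\varepsilon\,(h-1+e^{-h})\le\varepsilon h^2/2 .
\]
Let $\tau$ be a turn and let $h$ be small enough. On any window $[s,s+h]$ containing $\tau$, the path stays in $J$ and $Y_\tau$ is an extreme value, so the range has length at most $\max(\tau-s,\,s+h-\tau)$. By (i) and the area formula, $M(s,h)$ equals $h$ minus this length. Thus $M(s,h)\ge\min(\tau-s,\,s+h-\tau)$, whose integral over these windows is $h^2/4$.

It follows that the number of turns in $(0,1)$ is at most $\liminf_{h\to0}4h^{-2}\int_0^1M(s,h)\,ds$. By Fatou's lemma its expectation is finite. So within $J$ the path has constant slope $+1$ or $-1$ between successive turns.

\smallskip
\emph{Step 2: few turns are far from other turns.} Fix a smooth $\phi\ge0$ with compact support in $J$ and $\int\phi=1$. Let $t>0$ be less than a tenth of the distance from this support to the ends of $J$. For a turn $\tau$, let $r(\tau)$ be the smaller of $t$ and twice the time to the nearest other turn. We claim that
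\begin{equation}\label{far}
\Bigl\langle\sum_{\tau:\,r(\tau)>s}\phi(Y_\tau)\Bigr\rangle\le2e^{-2s}\qquad(0\le s<t).
\end{equation}

Let $\tau$ be a maximum with $\phi(Y_\tau)>0$ and $r(\tau)>s+\eta$. For $0<y<\eta/2$, the point $Y_\tau-y$ has a gap of length $2y<\eta$ around $\tau$. The gaps just before and after it have length at least $r(\tau)-2y>s$. Minima behave symmetrically, and distinct turns give distinct gaps. In a Poisson process of rate one, gaps shorter than $\eta$ whose two neighbors are longer than $s$ occur at rate $(1-e^{-\eta})e^{-2s}$. Integrating over points with weight $\phi$ gives
\[
\frac\eta2\,\Bigl\langle\sum_{\tau:\,r(\tau)>s+\eta}\phi(Y_\tau)\Bigr\rangle-O(\eta^2)\le\eta\,e^{-2s}.
\]
Divide by $\eta$ and let $\eta\to0$ to obtain \eqref{far}.

\smallskip
\emph{Step 3: counting brief gaps.} Call a gap \emph{brief} if it has length at most $t$ and belongs to a point $x\in(t,\varepsilon-t)$. It is \emph{upper} or \emph{lower} according as the path lies above or below $x$ during it. Two upper gaps, viewed as open time intervals, are nested or disjoint. So each connected component of the union of the brief upper gaps is an increasing union of such gaps, and has length at most $t$. Call it an \emph{arch}, and assign to it the maxima it contains. Define arches of lower gaps in the same way, and assign to them their minima. Each turn is assigned to at most one arch, and each arch receives at least one turn.

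For almost every $x$, distinct upper gaps at $x$ have distinct endpoints, and likewise for lower gaps. Each gap has two endpoints, and by (ii) brief gaps at $x$ occur at rate $1-e^{-t}$. The area formula therefore gives
\begin{equation}\label{arch}
2(1-e^{-t})\le\Bigl\langle\sum_{\text{arches }C}\int_C\phi(Y_s)\,ds\Bigr\rangle .
\end{equation}

If only one turn $\tau$ is assigned to $C$, then the path over $C$ is a symmetric tent and $|C|\le r(\tau)$. Otherwise we use $|C|\le t$. In both cases
\begin{equation}\label{len}
|C|\le\sum_{\tau\text{ assigned to }C}\max\bigl(r(\tau),\,t/2\bigr).
\end{equation}

Put $\sigma(\tau)=1$ at a minimum and $\sigma(\tau)=-1$ at a maximum. Call $\tau$ \emph{isolated} if there is no other turn within time $t$. An isolated turn within distance $t$ of the support of $\phi$ has the arch $(\tau-t/2,\tau+t/2)$, which contributes
\[
t\,\phi(Y_\tau)+\tfrac14t^2\sigma(\tau)\,\phi'(Y_\tau)+O(t^3)
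\]
to \eqref{arch}. Other isolated turns contribute nothing. By Step 1 and dominated convergence, turns that are not isolated have rate $o(1)$ as $t\to0$. On each of their arches $\phi(Y_s)$ varies by $O(t)$. So \eqref{arch} and \eqref{len} give
\begin{equation}\label{sum}
2(1-e^{-t})\le\Bigl\langle\sum_\tau\phi(Y_\tau)\max\bigl(r(\tau),t/2\bigr)\Bigr\rangle+\frac{t^2}{4}\Bigl\langle\sum_\tau\sigma(\tau)\,\phi'(Y_\tau)\Bigr\rangle+o(t^2).
\end{equation}

The second bracket is zero. Indeed, the bounded stationary process $\phi'(Y_s)Y'_s$ has derivative $\phi''(Y_s)$ between turns and jumps by $2\sigma(\tau)\phi'(Y_\tau)$ at a turn. Its expected change is zero, and $\E\,\phi''(Y_0)=\int\phi''=0$ by (i), (ii) and the area formula.

By \eqref{far}, the first bracket is at most $2\cdot\frac t2+\int_{t/2}^t2e^{-2s}\,ds=t+e^{-t}-e^{-2t}$. Expanding both sides of \eqref{sum}, we obtain
\[
2t-t^2\le2t-\tfrac32t^2+o(t^2),
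\]
which is false for small $t$.
\end{proof}

A \emph{corridor} is a path all of whose nodes have degree two in the network.

\begin{theorem}\label{corridor}
For every $\varepsilon>0$ there is a $\delta>0$ with the following property. If a network with $n$ nodes, all of them locations, has a corridor of at least $\varepsilon n$ nodes, and $2\le m\le\delta n$, then
\[
V\le(1-\delta)\,\frac{m-1}{n}.
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. Suppose that the assertion fails. Then there is a sequence of such networks, with $w/n\to0$, and of patrols that guard every node at a level $u$ with $un/w\to1$. By Lemma \ref{stat} we may take the patrols to be stationary, and we extend them to all integer times.

Choose a corridor with $k=\lceil\varepsilon n\rceil<n$ nodes. Map its $i$th node to the point $i\varepsilon/(k+1)$ of $\mathbb R/\varepsilon\mathbb Z$, and every other node to $0$. Let one period take time $1/n$, and interpolate linearly. The resulting processes are $1$-Lipschitz, so a subsequence converges in law, uniformly on bounded time intervals, to a stationary $1$-Lipschitz process $Y$. We show that $Y$ has properties (i) and (ii).

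Let $\pi_v=\Pr(X_0=v)$. By \eqref{guard} and the union bound, $u(1-\pi_v)\le w\pi_v$. Hence $\pi_v\ge u/(w+u)=(1-o(1))/n$. Summing over the nodes outside the corridor and passing to the limit gives
\begin{equation}\label{occ}
\Pr(Y_0\in J)\le\varepsilon .
\end{equation}

Next take $x\in J$ with $\Pr(Y_0=x)=0$, and take $N$ closed time intervals of length $\eta$ with disjoint interiors. Let $S$ be the number of them in which $Y$ visits $x$. Before the limit, the node nearest to $x$ is visited in each interval with conditional probability at least
\[
1-(1-u)^{\lfloor(n\eta-2)/w\rfloor}\longrightarrow1-e^{-\eta},
\]
given its earlier record. Visits in a closed interval persist under uniform limits. So if $S^*$ is binomial with parameters $N$ and $1-e^{-\eta}$, then
\begin{equation}\label{dom}
\Pr(S\ge j)\ge\Pr(S^*\ge j)\qquad\text{for all }j.
\end{equation}

Put $\lambda(x)=\E\,N_x([0,1])$. Applying \eqref{dom} to finer and finer partitions of $[0,1]$ gives $\lambda(x)\ge1$. On the other hand, $Y'=0$ almost everywhere on $\{Y=0\}$. So the area formula and \eqref{occ} give
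\[
\int_J\lambda(x)\,dx=\E\int_0^1|Y'_s|\,ds\le\Pr(Y_0\in J)\le\varepsilon .
\]
Equality must hold throughout. This proves (i), and shows that $\lambda(x)=1$ for almost every $x\in J$.

Fix such an $x$. Let $U$ be a finite union of closed intervals with rational endpoints, and cut it into $N$ intervals of length $\eta$. Then $\E S\le|U|$, and \eqref{dom} gives
\[
0\le\Pr(S\ge1)-\Pr(S^*\ge1)\le\E S-\E S^*\le|U|-N(1-e^{-\eta}).
\]
The right side tends to zero with $\eta$, while $\Pr(S^*\ge1)=1-e^{-|U|}$. So $Y$ avoids $x$ during $U$ with probability $e^{-|U|}$. This extends to arbitrary endpoints because $\lambda(x)$ is finite, and R\'enyi's theorem gives (ii). This contradicts Proposition \ref{nopoisson}.
\end{proof}

\subsection{The cost of a uniform with unlimited memory}\label{s-cost}

Let $\tilde V$ be the value without a uniform. It is the largest probability with which a patrol can visit each node during each set of $m$ consecutive periods. A walk meets at most $m$ nodes in that time, so $\tilde V\le m/n$ \citep{AMP}. If the nodes can be partitioned into $\beta$ paths, then also
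\begin{equation}\label{plain}
\tilde V\ge\frac{m}{n+2\beta m}.
\end{equation}

This is a crude form of the construction of \citet{Pap}, and we include the argument. On a path with $k$ nodes, oscillating from end to end with a uniform random phase gives interception probability $m/(k-1)$ at each node more than $m/2$ from both ends. Oscillating on the nodes within $m/2$ of one end has period at most $m$, and so intercepts every attack on them. Choose among these patrols, over all the paths, with weights $k-1$ for a full oscillation and $m$ for each end. This gives \eqref{plain}.

A uniform removes one of the Patroller's $m$ chances, because the Attacker never begins in her presence. This accounts for a factor $m/(m-1)$, which is the whole asymptotic loss found by \citet{ACK} on the star for odd $m$. On the networks below there is a further loss, and it does not vanish as $m$ grows.

\begin{proposition}\label{cost}
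Let every node be a location, and let $n\to\infty$ with $m/n\to0$. On the line,
\[
\bigl(2-o(1)\bigr)\frac{m}{m-1}\le\frac{\tilde V}{V}\le\bigl(3.6+o(1)\bigr)\frac{m}{m-1}.
\]
For each fixed connected graph there is a $\delta>0$ such that its subdivisions with $n$ nodes satisfy
\[
\frac{\tilde V}{V}\ge\bigl(1+\delta-o(1)\bigr)\frac{m}{m-1}.
\]
\end{proposition}

\begin{proof}
The nodes of a subdivision of a connected graph with $e$ edges can be partitioned into at most $2e+1$ paths. So $\tilde V=(1-o(1))m/n$ by \eqref{plain}. The subdivision also has a corridor with at least $(n-e-1)/e$ nodes. Now apply Theorem \ref{line} to the line, and Theorem \ref{corridor} with $\varepsilon=1/(2e)$ in general.
\end{proof}

\section{Conclusion}\label{concl}

The cost of wearing a uniform is not merely a consequence of Markovian patrolling. To be unpredictable at a place she has just left, a single Patroller must sometimes go back to it. Between two locations this competes with the journey to the other one, and we found the resulting value exactly whenever $m-1$ divides the length of the round trip. In a long corridor, for short attacks, it forces some of her walking to be wasted. Lin's defender meets neither difficulty, because she can dispatch another patroller.

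Three questions remain. We have not determined the asymptotic value on the line, where the constants $0.278$ and $1/2$ leave a gap. Theorem \ref{corridor} is proved by compactness and gives no numerical value of $\delta$, even for the circle. Finally, when $m<2\ell$ and $m-1$ does not divide $2\ell$, Theorem \ref{two} only places the two-location value between the reciprocals of consecutive integers.

\end{document}
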